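# What does the shared component of a double soft-thresholded model estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double soft-thresholded prior of Roy and Lan builds the imaging effect of each group from a shared process and a sparse deviation, so that no reference group has to be named. The shared process is not identifiable, and it is interpreted as a centre of the groups. We determine its posterior behaviour for Matérn latent processes when the true effects are smoother than the prior. For scalar images, the posterior elects a reference at each voxel by a plurality rule and sets its deviation exactly to zero. If no two groups agree, the shared effect copies the group with the most subjects. For vector-valued images with a common direction of effect and a wide prior range $(0,R)$ for the thresholds, the outcome is reversed. Where the groups are not unanimous, no deviation vanishes, exact ties are missed, and the shared process lies at distance of order $\sqrt R$ from the line containing the group effects. Letting $R$ decrease slowly restores the plurality rule. These results follow from an exact first-order formula for the log marginal likelihood, which shows that the posterior selects the decomposition whose Jacobian has the smallest Schatten quasi-norm. The smoothness threshold cannot be lowered.

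**Keywords:** Image regression, Marginal likelihood, Multi-group, Non-identifiability, Reference group, Soft-thresholding.

## 1 Introduction

Imaging studies often compare several diagnostic groups, none of which is an obvious baseline. In diffusion tensor imaging, for example, each voxel carries a vector, and its effect on a cognitive score may change between stages of a disease. Roy and Lan (2022) write the latent effect of each group as a shared process plus a deviation. Extending the scalar prior of Kang et al. (2018), they soft-threshold first the norm of the deviation and then the norm of the sum.

The likelihood sees only the group effects. Roy and Lan regard the shared process as a centre for them, and a calculation with the inner thresholds set to zero gives a shrunken average as its prior mode. Experience with finitely many unidentified parameters suggests that the posterior should remain spread around such a centre (Poirier, 1998; Moon and Schorfheide, 2012). We ask what happens when the inner thresholds are kept. The question also concerns identifiable quantities, because the model can tie two nonzero group effects only by setting both deviations to zero.

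The closest earlier work concerns the lasso with a shared-plus-deviation parametrization (Gross and Tibshirani, 2016; Ollier and Viallon, 2017). There the shared coefficient is a shrunken weighted median. Ollier and Viallon show that it recovers the modal reference stratum under an irrepresentability condition, which for balanced orthogonal designs requires a strict majority of equal strata. The Bayesian rule found here needs only a plurality, operates even without ties, and changes completely for vector-valued predictors. We know of no earlier posterior limit theorem for this decomposition.

The mechanism has precedents elsewhere. Laplace's method on a manifold of minimizers produces a determinant weight (Fixman, 1974; Hwang, 1980). With many degrees of freedom, such weights can single out particular minimizers, an effect called order by disorder (Villain et al., 1980; Biskup et al., 2004). Volume also decides between equivalent representations of an overfitted mixture (Rousseau and Mengersen, 2011). Marginal likelihoods of scaled Gaussian priors in the linear sequence model were studied by Szabó et al. (2013). In our problem the unidentified object is a whole function, the link has kinks and flat regions, and exact zeros must be distinguished from small values.

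Our contributions are a) a variational formula for the marginal likelihood and the selected decomposition; b) the plurality rule, with exact zeros; and c) its failure for vector-valued images, together with a remedy. We use the Matérn kernel, which Roy and Lan propose as an alternative to their squared exponential kernel, and we keep its parameters fixed. Section 2 describes the model and Section 3 states the results. Section 4 draws consequences for prior specification, and Section 5 discusses limitations. All proofs are in the Supplementary materials.

## 2 Modeling framework

Divide $\mathcal B=[0,1]^d$ into $p=L^d$ equal cubes, whose centres $v_1,\dots,v_p$ are the voxels. There are $G\ge2$ groups of sizes $n_g$, with total $n$. Subject $i$ in group $g$ has predictors $D_i(v_j)\in\mathbb R^q$ and response
$$
y_i=p^{-1/2}\sum_{j=1}^pD_i(v_j)^T\beta_g(v_j)+e_i,\qquad e_i\overset{\rm iid}{\sim}\mathrm{Normal}(0,1).
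$$
We write $S_n$ for the data and $P_0$ for their law under the true effects $\beta_0=(\beta_{0,g})_g$.

### 2.1 The soft-thresholded norm and its derivative

Let $h_\lambda(x)=(1-\lambda/|x|)_+x$, which is 1-Lipschitz in $x$ and in $\lambda$. Put $\operatorname{sg}(y)=y/|y|$ and $\operatorname{sg}(0)=0$. A nonzero $y$ has the unique preimage $y+\lambda\operatorname{sg}(y)$, at which the derivative of $h_\lambda$ is
$$
H_\lambda(y)=\frac{yy^T}{|y|^2}+\frac{|y|}{|y|+\lambda}\Big(\mathbf I-\frac{yy^T}{|y|^2}\Big).
$$
We set $H_\lambda(0)=0$. For nonzero $y,y'$, uniformly in $\lambda\ge0$,
$$
|H_\lambda(y)-H_\lambda(y')|\le C|y-y'|/|y|. \tag{1}
$$

### 2.2 Double soft-thresholding

The prior $\Pi$ is
$$
\beta_g=h_\lambda(\mu+\alpha_g),\qquad \alpha_g=h_{\lambda_g}(Z_g).
$$
Here $\mu$ and $Z_g$ are the processes that Roy and Lan call $\widetilde\beta$ and $\widetilde\alpha_g$. Write $X=(\mu,Z_1,\dots,Z_G)$, $\Lambda=(\lambda,\lambda_1,\dots,\lambda_G)$ and $\beta=F_\Lambda(X)$.

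The thresholds are independent $\mathrm{Unif}(0,R_n)$ variables, independent of $X$. The coordinates of $X$ are independent centred Matérn processes of regularity $\nu>0$. Their covariance is $\int e^{2\pi i\xi\cdot(v-v')}f_a(\xi)\,d\xi$, where $a,c_0>0$ are fixed and
$$
f_a(\xi)=c_0(a^2+|\xi|^2)^{-s},\qquad s=\nu+d/2 .
$$

## 3 Theoretical support

*Notations:* Put
$$
\theta=\frac d{2\nu+d},\qquad \omega=n^{1/(2\nu+d)},\qquad N=\omega^d=n^\theta,\qquad \epsilon=\omega^{-\nu},
$$
so that $n\epsilon^2=N$. Euclidean and operator norms are written $|\cdot|$, and $\|f\|^2=p^{-1}\sum_j|f(v_j)|^2$. The differences of $f$ between adjacent voxels form $\nabla f$. We write $\mathcal A(\cdot)$ for the fraction of voxels with a given property. "Whp" means with $P_0$-probability tending to one.

A property holds *at nearly all voxels* if, for every $\delta>0$,
$$
\Pi\{\mathcal A(\text{the property fails})>\delta\mid S_n\}\to0\quad\text{in }P_0\text{-probability}.
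$$

### 3.1 Design and assumptions

**Assumption 1 (Design points).** $L\gtrsim n$, and $n_g/n\to w_g>0$ for each $g$.

**Assumption 2 (Predictor process).** The $D_i$ are independent $\mathrm{Normal}(0,\mathbf K)$ vectors, independent of the errors. The eigenvalues of $\mathbf K$ are bounded away from zero and infinity, and $\|(\mathbf K-\mathbf I)f\|\le C\|\nabla f\|$ for all $f$.

This covers independent voxels and conditional autoregressions $\mathbf K=(\mathbf I+c\nabla^T\nabla)^{-1}$. Nothing is assumed about the sample covariance, which is singular when $qp>n$.

**Assumption 3 (Thresholds).** $R_n\to R\in[0,\infty)$ and $R_n/\epsilon\to\infty$.

**Assumption 4 (Coefficient functions).** Each $\beta_{0,g}$ lies in the Hölder space $\mathcal C^{\nu_0}(\mathcal B)$ for some $\nu_0>\nu$. The sets $\{\beta_{0,g}=0\}$ and $\{\beta_{0,g}=\beta_{0,g'}\}$ have boundaries of measure zero. If $q\ge2$ and $R>0$, we also require $\beta_{0,g}=r_g\zeta_g$, with $r_g\ge0$, $|\zeta_g|=1$ and $r_g,\zeta_g\in\mathcal C^{\nu_0}(\mathcal B)$.

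The groups in $A(v)=\{g:\beta_{0,g}(v)\ne0\}$ are called *active* at $v$.

### 3.2 Marginal likelihood and posterior concentration

Let $W=\operatorname{diag}(\sqrt{w_g}\,\mathbf I_q)$. Let $J(\Lambda,x)$ be the matrix whose $g$-th block row is
$$
\sqrt{w_g}\,H_\lambda(\beta_g)\,[\,\mathbf I,\ 0,\dots,H_{\lambda_g}(\alpha_g),\dots,0\,].
$$
Away from the kinks, this is the Jacobian of $WF_\Lambda$ at $x$. Define $\Psi(J)=\operatorname{tr}(JJ^T)^\theta$, and let the *cost* $\psi_v(\Lambda,x)$ be $\Psi$ of the block rows of $J(\Lambda,x)$ indexed by $A(v)$. The least costs of representing the truth are
$$
\psi_v^*(\Lambda)=\inf\{\psi_v(\Lambda,x):F_\Lambda(x)=\beta_0(v)\},\qquad
\Psi^*=\inf_{\Lambda\in[0,R]^{G+1}}\int_{\mathcal B}\psi_v^*(\Lambda)\,dv .
$$
The cost of a posterior draw is $\bar\psi=p^{-1}\sum_j\psi_{v_j}(\Lambda,X(v_j))$.

**Theorem 1 (The flattest decomposition is selected).** *Under Assumptions 1 to 4, in $P_0$-probability,*
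$$
\frac1N\log\int\frac{dP_\beta}{dP_0}(S_n)\,d\Pi\to-c_*\Psi^*,\qquad c_*=V_d\,c_0^\theta\,\frac{\pi(1-\theta)}{2\sin\pi\theta},
$$
*where $V_d$ is the volume of the unit ball. Moreover, for some $M$ and every $\delta>0$,*
$$
\Pi\big(\|\beta-\beta_0\|\le M\epsilon,\ |\bar\psi-\Psi^*|\le\delta\mid S_n\big)\to1 .
$$

### 3.3 Results for multi-group

A *bloc* at $v$ is a maximal set of active groups with the same true effect at $v$. For $S\subset A(v)$ define
$$
\Sigma_S=\big(\sqrt{w_gw_{g'}}+w_g\mathbf 1\{g=g'\notin S\}\big)_{g,g'\in A(v)} .
$$
A bloc is *winning* if it minimizes $\operatorname{tr}\Sigma_S^\theta$ among the blocs.

**Lemma 1 (Who wins).** *The quantity $\operatorname{tr}\Sigma_S^\theta$ decreases strictly when a group is added to $S$, and when a member of $S$ is exchanged for a group with larger $w_g$. Hence, for equal group sizes, the winning blocs are those with the most groups. If all blocs are singletons, the winners are the active groups with the largest $w_g$.*

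**Theorem 2 (Plurality rule).** *Let Assumptions 1 to 4 hold, with $q=1$ or $R=0$, and let $\delta>0$. At nearly all voxels with $A(v)\ne\emptyset$, the set*
$$
\{g\in A(v):\alpha_g(v)=0\}
$$
*is exactly a winning bloc, and $|h_\lambda(\mu(v))-\beta_{0,g}(v)|\le\delta$ for its members $g$.*

The next theorem concerns effects with a common direction and group-specific magnitudes, as in the simulations of Roy and Lan. Let $\bar r(v)$ be the maximum, and $\Delta(v)$ the range, of $\{r_g(v):g\in A(v)\}$.

**Theorem 3 (No reference for vector-valued images).** *Let Assumptions 1 to 4 hold, with $q\ge2$, $R>0$ and $\zeta_g=\zeta$ for all $g$. There is a constant $C$, depending only on $q$, $\theta$ and $(w_g)$, such that the following hold at nearly all voxels with $\Delta(v)>0$.*

*(a) If $R\ge C\bar r(v)$, then $\alpha_g(v)\neq0$ for every active $g$. The sampled effects of the active groups are then pairwise distinct, even within a bloc.*

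*(b) If $R\Delta(v)\ge C\bar r(v)^2$, then*
$$
C^{-1}\sqrt{R\Delta(v)}\le\operatorname{dist}\big(\mu(v),\mathbb R\zeta(v)\big)\le C\sqrt{R\Delta(v)} .
$$

**Remark 1.** The square root comes from a balance. Suppose $\mu$ lies at distance $x$ from the line $\mathbb R\zeta$. A radial fluctuation of $Z_g$ moves $\beta_g$ along $\zeta$ with gain about $\Delta/x$. A tangential fluctuation does so with gain about $x/R$. Both gains are small at $x=\sqrt{R\Delta}$. A scalar latent process has no tangential direction, so it can reduce the gain only by entering the flat region of the threshold.

**Theorem 4 (The smoothness threshold).** *Let Assumptions 1 and 2 hold, with $q=1$ and $R_n=R>0$. There are true effects that are everywhere nonzero and pairwise distinct, that belong to $\mathcal C^{\nu_0}$ for every $\nu_0<\nu$, and for which the conclusion of Theorem 2 fails.*

## 4 Prior specification

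Take three groups of equal size, with constant effects $\zeta,\zeta,2\zeta$ for a unit vector $\zeta$. If $q=1$, posterior draws have $\beta_1=\beta_2$ at nearly all voxels. If $q=3$ and $R$ is a large constant, they have $\beta_1\ne\beta_2$ at nearly all voxels. Widening the prior on the thresholds thus switches off the sparsity that the inner threshold was introduced to provide.

The choice $R_n=1/\log n$ is a remedy. It satisfies Assumption 3 for every $\nu$, keeps the contraction rate $\epsilon$, and gives the plurality rule for every $q$.

Even then, a map of $\{\alpha_g\neq0\}$ does not show where group $g$ is atypical. When all effects are nonzero and distinct, the largest group has zero deviation however extreme its effect is. Also, only one bloc is fused at a voxel. If four groups form two tied pairs, one of the two ties is missed.

## 5 Discussion

The shared process acquires a definite meaning through the prior. It is an elected reference for scalar images, while for vector-valued images it can lie far outside the convex hull of the group effects.

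Our theorems do not cover random length scales, random cross-covariances or the squared exponential kernel. They also do not decide between several winning blocs, which have the same leading-order cost. The constant in Theorem 3 is not optimized, so we make no claim about the particular value $R=5$ used by Roy and Lan or about their sample sizes.

# Supplementary materials

## S1 Additional results

Let $\mathbb H$ be the reproducing kernel Hilbert space of $X$, with $\|f\|_{\mathbb H}^2=\int|\hat f|^2/f_a$. Besides standard Gaussian and matrix inequalities, we use the following published results.

**(T1)** A Matérn process of regularity $\nu$ has paths in $\mathcal C^{\nu'}$ for all $\nu'<\nu$. It satisfies $-\log\Pi(\|X\|_\infty\le x)\lesssim x^{-d/\nu}$ as $x\to0$ (van der Vaart and van Zanten, 2011).

**(T2)** Consequently, for every $M'$ there is $M_1$ with the following property. Let $\mathcal F$ be the set of functions on the voxels within uniform distance $\epsilon$ of some $f$ with $\|f\|_{\mathbb H}^2\le M_1N$. Then $\Pi(X\notin\mathcal F)\le e^{-2M'N}$, and $\mathcal F$ is covered by $e^{O(N)}$ uniform balls of radius $3\epsilon$ (van der Vaart and van Zanten, 2008, Theorem 2.1 and its proof).

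**(T3)** For $n$ independent observations, let an alternative have root average squared Hellinger distance $x$ from $P_0$. There is a test of $P_0$ against the ball of radius $cx$ about it with both errors at most $e^{-cnx^2}$, for a universal $c>0$ (Ghosal and van der Vaart, 2007, Lemma 2).

**(T4)** On a cube $D$ of side $x$, a function $f\in H^s$ is within uniform distance $Cx^{s-d/2}|f|_{H^s(D)}$ of a polynomial of degree less than $s$ (Dupont and Scott, 1980, with the Sobolev embedding). For disjoint cubes, $\sum_D|f|^2_{H^s(D)}\lesssim\|f\|_{\mathbb H}^2$.

**(T5)** If a cube is cut into $k^d$ equal subcubes, the zero set of a nonzero polynomial meets at most $Ck^{d-1}$ of them, where $C$ depends only on $d$ and the degree (Wongkew, 1993).

The function $\Psi$ is continuous, and it does not increase when rows or columns are deleted. Also $|J(\Lambda,x)|\le\sqrt2$. Let $O$ be the set of interior points of $\mathcal B$ near which the active set and the blocs are constant. It is open and has full measure.

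**Lemma S1 (Semicontinuity).** *Fix $K>0$. Let $J^K$ be $J$ with block row $g$ set to zero if $|\beta_g|\le K\epsilon$, and block column $Z_g$ set to zero if $|\alpha_g|\le K\epsilon$.*

*(a) If $v_n\to v\in O$, $\Lambda_n\to\Lambda$ and $F_{\Lambda_n}(x_n)\to\beta_0(v)$, then both $\psi_{v_n}(\Lambda_n,x_n)$ and $\Psi(J^K(\Lambda_n,x_n))$ have lower limit at least $\psi^*_v(\Lambda)$.*

*(b) The map $\Lambda\mapsto\psi_v^*(\Lambda)$ is upper semicontinuous.*

*Proof.* For active $g$ put $b_g=\beta_{0,g}(v)+\lambda\operatorname{sg}\beta_{0,g}(v)$. In an exact representation of $\beta_0(v)$, the value $\mu\in\mathbb R^q$ is arbitrary, and it determines the cost through $\alpha_g=b_g-\mu$.

(a) We have $\mu_n+\alpha_{g,n}\to b_g$ for active $g$. Pass to a subsequence with $\mu_n\to\mu\in\mathbb R^q\cup\{\infty\}$. Delete the inactive rows and the columns $Z_g$ with $b_g=\mu$. For finite $\mu$, the remaining matrix has cost converging to the cost at $\mu$. For $\mu=\infty$, its cost converges to the limit of the costs as $|\mu|\to\infty$. Both limits are at least $\psi_v^*(\Lambda)$.

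(b) The cost of a fixed $\mu$ different from every $b_g$ is continuous at $\Lambda$. So is the cost of the moving choice $\mu=b_g$, because each $b_g-b_{g'}$ vanishes either for all $\lambda$ or for none. Take the infimum. ∎

The next lemma adapts the bracketing argument behind Weyl's law. Put $\varphi(x)=\frac12\{\log(1+x)-x/(1+x)\}$. Since $\varphi'(y)=y/\{2(1+y)^2\}$,
$$
\int\varphi(xf_0(\xi))\,d\xi=V_d(c_0x)^\theta\int_0^\infty\varphi'(y)y^{-\theta}dy=c_*x^\theta . \tag{2}
$$

**Lemma S2 (Local expansion).** *For every $\eta\in(0,1)$ there is $T\ge1$ such that the following holds for each sufficiently large fixed $k$ and all large $n$. A grid of cubes $Q$ ("cells") of side $\tau\sim k/\omega$ covers all but a vanishing part of $\mathcal B$. On the voxels, $X$ is distributed as a sum $U'+U''+V$ of independent centred Gaussian fields, with*
$$
V=\sum_{Q,m}(t_m/n)^{1/2}\gamma_{Q,m}\,e_{Q,m}.
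$$
*The $\gamma_{Q,m}$ are independent standard normal vectors. The functions $e_{Q,m}$ are orthonormal, supported in $Q$ and bounded by $C\tau^{-d/2}$. Moreover:*

*(a) $t_m\le T$, the index $m$ takes at most $Tk^d$ values, and $E|U''(v)+V(v)|^2\le T\epsilon^2$.*

*(b) $|k^{-d}\sum_m\operatorname{tr}\varphi(t_mJJ^T)-c_*\Psi(J)|\le\eta$ whenever $|J|\le2$.*

*(c) $\Pi(\|U'\|_\infty\le\eta\epsilon)\ge e^{-\eta N}$ and $E\|U''\|^2\le\eta\epsilon^2$.*

*(d) For $1\le T_1\le1/\eta$, the terms with $t_m\le T_1$ give each coordinate of $V(v)$ variance at least $cT_1^{1-\theta}\epsilon^2$, outside a fraction $\eta$ of the voxels. Here $c>0$ does not depend on $\eta$.*

*Proof.* We choose a small $\underline b>0$, then a large $\bar b$ and a rational $\kappa\in(1/2,1)$ close to 1, and finally $k$. Round $\tau$ so that $\tau L$ and $\kappa\tau L$ are integers.

Take a nonnegative $\chi\in C_c^\infty((0,1)^d)$ with $\sum_{m\in\mathbb Z^d}\chi(x+\kappa m)^2=1$. Then $\chi=1$ on $[1-\kappa,\kappa]^d$. Let $v_Q$ be the lower corner of $Q$ and $\operatorname{cas}=\cos+\sin$. For $m\in\mathbb Z^d$ with $|m|\le\kappa k\bar b$, define
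$$
e_{Q,m}(v)=(\kappa\tau)^{-d/2}\chi\Big(\frac{v-v_Q}\tau\Big)\operatorname{cas}\frac{2\pi m\cdot(v-v_Q)}{\kappa\tau},\qquad t_m=\kappa f_{\underline b}\Big(\frac m{\kappa k}\Big).
$$
Folding onto one period shows that these functions are orthonormal, both in $L^2$ and on the voxels.

Write $\mathsf Ec=\sum c_{Q,m}e_{Q,m}$ and $\mathsf D=\operatorname{diag}(\underline b^2+|m/(\kappa k)|^2)$. Let $\mathsf L$ be the Fourier multiplier $\underline b^2+|\xi/\omega|^2$, and fix an integer $j\ge s/2$. In Leibniz's formula for the differential operator $\mathsf L^j$, every derivative falling on $\chi$ gains a factor $O(1/k)$. The cells are disjoint and $\mathsf D\succeq\underline b^2\mathbf I$, so for large $n$
$$
\|\mathsf L^j\mathsf Ec\|_{L^2}\le(1+C'/k)|\mathsf D^jc|,
$$
with $C'$ independent of $k$. Interpolation with $\|\mathsf Ec\|_{L^2}=|c|$ (the Heinz inequality) gives the same bound with $s/2$ in place of $j$.

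Once $\kappa(1+C'/k)^2\le1$, the function $\sum c_{Q,m}(t_m/n)^{1/2}e_{Q,m}$ therefore has norm at most $|c|$ in the reproducing kernel Hilbert space of $f_{\underline b\omega}$. By duality, the covariance with spectral density $f_{\underline b\omega}$ dominates that of $V$. Give $U''$ the difference of these covariances, and give $U'$ the spectral density
$$
0\le f_a-f_{\underline b\omega}\le s\,\underline b^2\omega^2c_0(a^2+|\xi|^2)^{-s-1}.
$$
Anderson's inequality and (T1), applied with regularity $\nu+1$, give
$$
-\log\Pi(\|U'\|_\infty\le\eta\epsilon)\le C(\underline b/\eta)^{d/(\nu+1)}N .
$$
This is at most $\eta N$ for small $\underline b$.

Each coordinate of $U''+V$ has variance $\epsilon^2\int f_{\underline b}$, and (a) follows. Per coordinate, $\epsilon^{-2}E\|U''\|^2$ tends to $\int f_{\underline b}-k^{-d}\sum_mt_m$. As $k\to\infty$ the subtracted term tends to $\kappa^{d+1}\int_{|\xi|\le\bar b}f_{\underline b}$, which completes (c).

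Part (b) follows from Riemann sums and (2). Uniformity follows from monotonicity in $x$ and continuity of the limit.

For (d), use $\operatorname{cas}^2x+\operatorname{cas}^2(-x)=2$. Where $\chi=1$, the variance equals $n^{-1}(\kappa\tau)^{-d}\sum_{t_m\le T_1}t_m$. This approximates $\epsilon^2\int f_0\mathbf 1\{f_0\le T_1\}$, a fixed positive multiple of $\epsilon^2T_1^{1-\theta}$. ∎

**Lemma S3 (Nearly optimal representations).** *Given the cells, there are $\Lambda_n\in[0,R_n]^{G+1}$, $x_n\in\mathbb H$, matrices $J_Q$ with $|J_Q|\le2$, and $K_n\to\infty$ such that*
$$
\|x_n\|_{\mathbb H}^2=o(N),\qquad\|F_{\Lambda_n}(x_n)-\beta_0\|=o(\epsilon),\qquad\tau^d\sum_Q\Psi(J_Q)\le\Psi^*+o(1).
$$
*Outside a vanishing fraction of voxels, uniformly in $v\in Q$ and $|y|\le K_n\epsilon$,*
$$
W\{F_{\Lambda_n}(x_n(v)+y)-F_{\Lambda_n}(x_n(v))\}=J_Qy+o(\epsilon). \tag{3}
$$

*Proof.* By a diagonal argument we may fix $K_n=K\ge1$ and a small $\eta$. We may then allow an approximation error $C\eta\epsilon$, an excess cost $C\eta$ and an exceptional fraction $C\eta$.

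It also suffices to find $x_n$ bounded in $\mathcal C^{\nu_0}$. Indeed, extend such functions with compact support and apply a smooth frequency cutoff at $\omega$. This changes them by $o(\epsilon)$ uniformly. Their squared $\mathbb H$-norms become $O(\omega^{2s-2\nu_1})=o(N)$, for $\nu<\nu_1<\min(\nu_0,s)$.

*Case 1: $q=1$ or $R=0$.* For $\Lambda\in[0,R]^{G+1}$, each matrix $H$ is $\mathbf I$ or $0$. The cost of an exact representation is $q\operatorname{tr}\Sigma_S^\theta$, where $S$ is the set of active groups with zero deviation. This set is empty or a bloc, so by Lemma 1 the minimum is attained at a winning bloc.

Choose finitely many disjoint closed cubes in $O$ with total volume at least $1-\eta$. On cube $i$ choose $g_i$ in a winning bloc, or arbitrarily if no group is active. Take smooth cutoffs $\phi_i$ with disjoint supports, equal to 1 exactly on these cubes. Put
$$
\mu^0=\sum_i\phi_i\beta_{0,g_i}+\Big(1-\sum_i\phi_i\Big)\bar\mu,\qquad\alpha_g^0=\beta_{0,g}-\mu^0 .
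$$
By Fubini's theorem, the constant $\bar\mu$ can be chosen so that $\mu^0$ and all $\alpha_g^0$ are nonzero almost everywhere off the cubes. Thus, on an open set $O'$ of full measure, each of $\mu^0,\alpha_g^0,\beta_{0,g}$ is locally zero or locally nonvanishing.

Take a cutoff $\phi\in C_c^\infty(O')$ equal to 1 on a finite union of cubes of volume at least $1-(\eta/K)^2$. Set all thresholds to $\lambda=4K\epsilon$, which Assumption 3 permits. Define $x_n$ by
$$
\mu=\mu^0+\lambda\phi\operatorname{sg}\mu^0,\qquad Z_g=\alpha_g^0+\lambda\phi\,(\operatorname{sg}\beta_{0,g}-\operatorname{sg}\mu^0+\operatorname{sg}\alpha_g^0).
$$
Where $\phi=1$, we have $\mu+\alpha_g=\beta_{0,g}+\lambda\operatorname{sg}\beta_{0,g}+O(\lambda^2)$, and $Z_g=0$ if $\alpha_g^0=0$. There the approximation error is $O(\lambda^2)$, and (3) holds with the locally constant matrix $J(0,(\mu^0,\alpha^0))$. Elsewhere the error is at most $C\lambda$, which contributes $C\eta\epsilon$ to the norm. The cost is optimal on the original cubes.

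*Case 2: $q\ge2$ and $R>0$.* By Lemma S1(b) and Fatou's lemma, we can fix $\Lambda\in(0,R)^{G+1}$ with $\int\psi_v^*(\Lambda)\,dv\le\Psi^*+\eta$.

Start with $b_g=(r_g+\lambda)\zeta_g$ and a constant $\mu=\bar\mu$ satisfying $|\bar\mu|>\max_g\|b_g\|_\infty$. As long as $\alpha_g=b_g-\mu$ does not vanish, $Z_g=\alpha_g+\lambda_g\operatorname{sg}\alpha_g$ gives an exact $\mathcal C^{\nu_0}$ representation of $\beta_0$. We modify it on a small cube about a point $v_0\in O$.

Let $\mu_0$ have cost within $\eta$ of $\psi_{v_0}^*(\Lambda)$. Take cutoffs $\phi_1,\phi_2,\phi_3$ supported inside the cube, each equal to 1 on the support of the next. Let $\phi_3=1$ on an inner cube of relative volume $1-\eta$. First multiply each inactive $b_g$ by $1-\phi_1$, which preserves $h_\lambda(b_g)=0$.

Suppose that $\mu_0$ differs from every active $b_g(v_0)$. By continuity we may assume $\mu_0\neq0$. Since $q\ge2$, there is a smooth path $\Gamma$ from $\bar\mu$ to $\mu_0$ avoiding $0$ and the active $b_g(v_0)$. Set $\mu=\Gamma(\phi_2)$. No deviation vanishes if the cube is small.

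Suppose instead that $\mu_0=b_{g_0}(v_0)$ for an active $g_0$. Let the path end at $\mu_0+\varsigma_0\mathbf e$, with $\mathbf e$ a unit vector and $\varsigma_0>0$ small. Set $\mu=\Gamma(\phi_2)+\phi_2\{b_{g_0}-b_{g_0}(v_0)\}$. On the support of $\phi_3$, replace this by
$$
\mu=b_{g_0}+\varsigma(\phi_3)_+\mathbf e,\qquad Z_g=-\{\lambda_g+\varsigma(\phi_3)\}\mathbf e\quad\text{for $g$ in the bloc of $g_0$}.
$$
Here $\varsigma$ is smooth and nonincreasing on $[0,1]$, runs from $\varsigma_0$ to $-\min_g\lambda_g$, and vanishes on an interval. Thus $\varsigma_+$ is smooth. The representation remains exact, and the other deviations remain nonzero.

In both situations the representation avoids every kink on the inner cube, so (3) holds there. If the cube is small, the cost on the inner cube is at most $\psi_{v_0}^*(\Lambda)+2\eta\le\psi_v^*(\Lambda)+3\eta$, by Lemma S1(a). By Vitali's covering theorem, finitely many disjoint cubes of this kind cover volume $1-\eta$. Make the modification on each of them. ∎

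## S2 Predictor process

Put $u=\sqrt n\,W(\beta-\beta_0)$ and write $D_i=\mathbf K^{1/2}D_i^0$. Conditioning on the errors shows that
$$
\mathbb W_g(f)=\Big(p\sum_{i\in g}e_i^2\Big)^{-1/2}\sum_{i\in g}e_i\,(D_i^0)^Tf
$$
are independent white noises, with variance $\|f\|^2$. The log-likelihood ratio is
$$
\ell(u)=\sum_g\big\{\sigma_g\mathbb W_g(\mathbf K^{1/2}u_g)-\tfrac12\sigma_g'(u)\|\mathbf K^{1/2}u_g\|^2\big\},
$$
where $nw_g\sigma_g^2$ and, for fixed $u$, $nw_g\sigma'_g(u)$ have the $\chi^2_{n_g}$ law. We compare it with
$$
\ell_0(u)=\mathbb W(u)-\tfrac12\|u\|^2,\qquad \mathbb W(u)=\sum_g\mathbb W_g(u_g).
$$
Let $\mathcal I(E)=\int_Ee^\ell d\Pi$ and $\mathcal I_0(E)=\int_Ee^{\ell_0}d\Pi$. We omit $E$ when it is the whole space.

**Lemma S4 (Reduction to white noise).** *For every $M'>0$ there is $M$ such that $\mathcal N=\{X\in\mathcal F,\ \|u\|^2\le MN\}$ satisfies $\mathcal I(\mathcal N^c)+\mathcal I_0(\mathcal N^c)\le e^{-M'N}$ whp. For each $\eta>0$, whp, all measurable $E\subset\mathcal N$ satisfy*
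$$
\mathcal I(E)\le e^{\eta N}\mathcal I_0(E)+e^{-M'N},\qquad\mathcal I_0(E)\le e^{\eta N}\mathcal I(E)+e^{-M'N}.
$$

*Proof.* Since $E_0e^\ell=E_0e^{\ell_0}=1$, Markov's inequality disposes of any set with prior mass at most $e^{-2M'N}$.

The Hellinger affinity for one subject of group $g$ is $(1+\|\mathbf K^{1/2}(\beta_g-\beta_g')\|^2/4)^{-1/2}$. Hence the distance in (T3) is comparable to $\min(\|\beta-\beta'\|,1)$. By (T2), the parameters with $X\in\mathcal F$ split into $e^{O(N)}$ sets on which $\beta$ has diameter $O(\epsilon)$. Each set meeting $\{\|u\|^2>MN\}$ has a test with errors at most $e^{-cMN}$. For large $M$, whp none of these tests rejects, and on that event the contribution of these sets to $\mathcal I$ has expectation at most $e^{-cMN}$. Linear Gaussian tests do the same for $\mathcal I_0$. This proves the first claim.

Next, $E\|\nabla X\|\lesssim L^{-\nu'}$ for all $\nu'<\min(\nu,1)$. Thus $E\|\nabla X\|=o(\epsilon)$, and likewise $\|\nabla\beta_0\|=o(\epsilon)$. The variance of a unit linear functional of $\nabla X$ is at most a constant times
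$$
\sup_{|\xi|_\infty\le L/2}\frac{|\xi|^2}{L^2}\sum_{m\in\mathbb Z^d}f_a(\xi+Lm)\lesssim L^{-2\min(s,1)}=o(1/n).
$$
By Gaussian concentration, $\|\nabla u\|=o(\sqrt N)$ uniformly outside a set of prior mass $e^{-2M'N}$. Assumption 2 then gives $\|(\mathbf K^{1/2}-\mathbf I)u_g\|\le\|(\mathbf K-\mathbf I)u_g\|=o(\sqrt N)$.

For such $u$ in $\mathcal N$, Gaussian and chi-square tail bounds, with $N=o(n)$, show that $P_0(|\ell-\ell_0|>\eta N)\le e^{-M''N}$ for every fixed $M''$ and large $n$, uniformly in $u$. Also
$$
E_0e^{2\ell_0}=e^{\|u\|^2},\qquad E_0e^{2\ell}=\prod_g\Big(1-\frac{2\|\mathbf K^{1/2}u_g\|^2}{nw_g}\Big)^{-n_g/2}\le e^{CMN}.
$$
By Cauchy–Schwarz and Fubini, the integral of $e^\ell+e^{\ell_0}$ over those $u$ with $|\ell-\ell_0|>\eta N$ has expectation at most $e^{-2M'N}$. Markov's inequality completes the proof. ∎

## S3 Proofs

We use one Gaussian calculation twice. Given matrices $J_Q$ with $|J_Q|\le2$, let $\mathsf B$ be block diagonal with blocks $\sqrt{t_m}J_Q$. Put $\mathbf S=\mathbf I+\mathsf B\mathsf B^T$ and $l_z(y)=z^Ty-|y|^2/2$. For standard normal $\gamma$ and any vector $y_0$,
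$$
E_\gamma e^{l_z(y_0+\mathsf B\gamma)}=\mathcal G(z)\exp\big(z^T\mathbf S^{-1}y_0-\tfrac12y_0^T\mathbf S^{-1}y_0\big), \tag{4}
$$
where $\mathcal G(z)=(\det\mathbf S)^{-1/2}\exp\{\frac12z^T(\mathbf I-\mathbf S^{-1})z\}$.

For standard normal $z$, the last factor in (4) has mean at most 1, because $\mathbf S^{-2}\preceq\mathbf S^{-1}$. The mean of $\log\mathcal G(z)$ is $-\Phi$, where $\Phi=\sum_{Q,m}\operatorname{tr}\varphi(t_mJ_QJ_Q^T)$. Lemma S2 and Bernstein's inequality give
$$
\Big|\frac\Phi N-c_*\tau^d\sum_Q\Psi(J_Q)\Big|\le2\eta,\qquad P\big(|\log\mathcal G(z)+\Phi|>\eta N\ \text{ or }\ |z|^2>CTN\big)\le3e^{-c\eta^2N/T}. \tag{5}
$$

**Lemma S5 (Lower bound).** *For every $\eta>0$, whp $\mathcal I_0\ge e^{-(c_*\Psi^*+\eta)N}$.*

*Proof.* Apply Lemmas S2 and S3, and let $z=(\mathbb W_g(e_{Q,m}\mathbf e))$, with $\mathbf e$ running over the coordinate vectors of $\mathbb R^q$. Define a law $\Pi'$, depending on $z$, by $X=x_n+U'+U''+V$ with the following independent ingredients:

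- $\Lambda$ is conditioned to lie within $1/n$ of $\Lambda_n$;
- $U'$ is conditioned on $\|U'\|_\infty\le\eta\epsilon$;
- $U''$ keeps its prior law;
- $\gamma$ has density $e^{l_z(\mathsf B\gamma)}/\mathcal G(z)$ with respect to its prior law.

Write $E'$ for expectation under $\Pi'$. Before the shift by $x_n$, the Kullback–Leibler divergence from $\Pi$ is at most
$$
\mathcal K=E'l_z(\mathsf B\gamma)-\log\mathcal G(z)+\eta N+O(\log n)=O_P(N).
$$
By the Cameron–Martin formula and the entropy inequality, the shift adds at most $\frac12\|x_n\|_{\mathbb H}^2+\|x_n\|_{\mathbb H}\sqrt{2\mathcal K}=o_P(N)$.

Let $U=U'+U''$, and let $J$ equal $J_Q$ on $Q$ and zero off the cells. Write $u=\sqrt nJ(U+V)+\mathsf r$. After averaging over $z$, the vector $\gamma$ is centred Gaussian with covariance eigenvalues of the form $(1+2x)/(1+x)^2\le1$. Hence $E_0E'|U(v)+V(v)|^4=O(\epsilon^4)$ uniformly in $v$. Lemma S3 and the Lipschitz property of $F$ now give $E_0E'\|\mathsf r\|^2=o(N)$.

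The function $E'\mathsf r$ depends on the noise only through $z$. Splitting it into its projection on the span of the $e_{Q,m}$ and the remainder, we get
$$
|\mathbb W(E'\mathsf r)|\le\{|z|+O_P(1)\}\,\|E'\mathsf r\|=o_P(N).
$$
The other terms involving $\mathsf r$ are $o_P(N)$ by Cauchy–Schwarz. Since $U$ is centred and independent of $\gamma$,
$$
E'\ell_0(u)=E'l_z(\mathsf B\gamma)-\tfrac n2E'\|JU\|^2+o_P(N),\qquad nE'\|JU\|^2\le C\eta N .
$$
Jensen's inequality gives
$$
\log\mathcal I_0\ge E'\ell_0-\mathrm{KL}(\Pi'\|\Pi)\ge\log\mathcal G(z)-C\eta N-o_P(N).
$$
Apply (5) and Lemma S3, and rename $\eta$. ∎

For the upper bound, put $\bar\psi^K=p^{-1}\sum_j\Psi(J^K(\Lambda,X(v_j)))$. The second part of the next lemma is what produces exact zeros.

**Lemma S6 (Upper bound).** *Fix $M'$ and $\mathcal N$ as in Lemma S4.*

*(a) For every $\eta>0$ there is $K$ such that, for each $t$, whp*
$$
\mathcal I_0(\mathcal N\cap\{\bar\psi^K\ge t\})\le e^{-(c_*t-\eta)N}+e^{-M'N}.
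$$

*(b) Given $K_1,\delta_1>0$, let $E_g=\{\mathcal A(0<|\alpha_g|\le K_1\epsilon)\ge\delta_1\}$. There is $c_1>0$ such that, for every $\eta>0$, some $K$ satisfies, for each $t$, whp*
$$
\mathcal I_0(\mathcal N\cap E_g\cap\{\bar\psi^K\ge t\})\le e^{-(c_*t+c_1-\eta)N}+e^{-M'N}.
$$

*Proof.* We prove the bounds with $C\eta$ in place of $\eta$, for small $\eta$. Take $T$ from Lemma S2. We may restrict to $|\gamma|^2\le M_2N$, where $M_2$ depends only on $T$ and $M'$, since the complement has prior mass at most $e^{-2M'N}$. The remaining constants are chosen in the order $\delta,k,k',K_0,K$.

*Step 1: patterns.* A pattern assigns three things to each cell: a set of *kept* block rows, a set of *free* block columns, and a matrix $J_Q$. The matrix has entries in $\delta\mathbb Z$, norm at most 2, and vanishes outside those rows and columns. There are at most $\exp\{C(\delta)N/k^d\}$ patterns.

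Let $P_Q$ project on the kept rows, and let $V^{\rm f}$ consist of the free blocks of $V$. We claim that every parameter under consideration has a pattern satisfying, at all voxels of each cell,
$$
\big|P_QW\{F_\Lambda(X)-F_\Lambda(X-V^{\rm f})\}-J_QV\big|\le C\delta|V|, \tag{6}
$$
together with
$$
\tau^d\sum_Q\Psi(J_Q)\ge\bar\psi^K-C\eta,\qquad|\alpha_g|>K\epsilon/4\ \text{ wherever $Z_g$ is free}. \tag{7}
$$

Group the cells into cubes of side $k'\tau$, leaving out a vanishing fraction. Since $X\in\mathcal F$, (T4) gives a polynomial $x^0$ on each such cube. The average over the cubes of $\max|X-x^0|^2$ is at most $C\{1+M_1(kk')^{2s}\}\epsilon^2$. The average over the cells of $\max|V|^2$ is at most $CT^2M_2k^d\epsilon^2$. By Markov's inequality there is $K_0$ such that $|X-x^0|\le K_0\epsilon$ and $|V|\le K_0\epsilon$ throughout all but a fraction $\eta$ of the cells.

Label a point $v$ by the rows and columns retained in $J^{K/2}(\Lambda,x^0(v))$, and by that matrix with its entries rounded toward zero to $\delta\mathbb Z$. There are at most $C(\delta)$ labels. By the Tarski–Seidenberg theorem, their level sets are semialgebraic, with complexity bounded independently of $\Lambda$, $K\epsilon$ and the coefficients of $x^0$. Their boundaries therefore lie in the zero set of a nonzero polynomial whose degree is bounded in terms of $\delta$. By (T5), for large $k'$ the label is constant on all but a fraction $\eta$ of the cells.

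Call a cell good if it is exceptional in neither respect, and give it its label. On the other cells, keep no rows, free no columns and set $J_Q=0$.

Take $K$ to be a large multiple of $K_0/\delta$. On a good cell, consider the ball of radius $2K_0\epsilon$ about $x^0(v)$. Throughout this ball the kept $|\beta_g|$ and the free $|\alpha_g|$ exceed $K\epsilon/4$. The kept rows of $WF_\Lambda$ are therefore differentiable in the free variables, and by (1) their derivative is within $C\delta$ of $J_Q$. Integrating from $X-V^{\rm f}$ to $X$ gives (6).

Every row or column retained in $J^K(\Lambda,X(v))$ is also retained in the label. Hence $\Psi(J^K(\Lambda,X(v)))\le\Psi(J_Q)+\eta$ on good cells if $\delta$ is small. This gives (7).

*Step 2: one pattern.* Fix a pattern with $\tau^d\sum_Q\Psi(J_Q)\ge t-C\eta$. Let $E$ be the part of the event being bounded on which (6) and (7) hold for this pattern. Call $\Lambda,U',U''$ and the nonfree blocks of $\gamma$ *frozen*. Let $\widetilde E\supset E$ be any event that depends only on frozen variables.

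Let $\mathcal P$ project onto the span of the $e_{Q,m}$ in the kept rows, and let $z$ be the corresponding coordinates of $\mathbb W$. By (6), the coordinates of $\mathcal Pu$ are $y_0+\mathsf B\gamma+\mathsf r$, where $y_0$ depends only on frozen variables and $|\mathsf r|\le C\delta\sqrt{TM_2N}$.

Let $\Omega$ be the event that $|z|^2\le CTN$ and $\log\mathcal G(z)\le-\Phi+\eta N$. Choose $\delta$ small in terms of $\eta,T,M,M_2$. Then, on $\Omega$ and $E$,
$$
\ell_0(u)\le l_z(y_0+\mathsf B\gamma)+\eta N+\ell_0(u-\mathcal Pu).
$$
Given $z$, the exponential of the last term has mean one. After taking that expectation, enlarge $E$ to $\widetilde E$ and integrate the free variables by (4). We obtain
$$
E_0[\mathbf 1_\Omega\,\mathcal I_0(E)]\le e^{-\Phi+2\eta N}\,\Pi(\widetilde E)\le e^{-(c_*t-C\eta)N}\,\Pi(\widetilde E). \tag{8}
$$
Choose $k$ so large that there are at most $e^{\eta N}$ patterns and that, by (5), all their events $\Omega$ hold whp. Summing (8) over patterns and applying Markov's inequality proves (a).

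*Step 3: small nonzero deviations.* Take $K>4K_1$ and define
$$
\Theta=p^{-1}\sum_{j:\ Z_g\text{ is not free at }v_j}\min\Big\{1,\Big(2-\frac{\big||Z_g(v_j)|-\lambda_g\big|}{K_1\epsilon}\Big)_+\Big\}.
$$
This depends only on frozen variables. By (7), in part (b) we may use $\widetilde E=\{\Theta\ge\delta_1\}$.

Condition on everything except the $\gamma_{Q,m}$ with $t_m\le T_1$. The norm of a shifted standard normal vector in $\mathbb R^q$ has a density bounded uniformly in the shift. Lemma S2(d) therefore bounds the conditional mean of $\Theta$ by $\eta+CK_1T_1^{-(1-\theta)/2}$. This is at most $\delta_1/2$ for some $T_1=T_1(K_1,\delta_1)$ and all small $\eta$.

As a function of the remaining Gaussian variables, $\Theta$ has Lipschitz constant at most $K_1^{-1}\sqrt{T_1/N}$. Gaussian concentration gives $\Pi(\widetilde E)\le e^{-c_1N}$ with $c_1=\delta_1^2K_1^2/(8T_1)$, which does not depend on $\eta$. Inserting this in (8) proves (b). ∎

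**Proof of Theorem 1.** Take $M'>c_*\Psi^*+1$. Let $v^{(n)}$ be the voxel nearest to $v$. Any sequence of parameters in $\mathcal N$ has a subsequence along which $\Lambda$ converges and $\beta(v^{(n)})\to\beta_0(v)$ for almost every $v$. Lemma S1(a) and Fatou's lemma then show that, for fixed $K$ and uniformly on $\mathcal N$,
$$
\min(\bar\psi,\bar\psi^K)\ge\Psi^*-o(1),\qquad\mathcal A(|\beta_g|\le K\epsilon\text{ for some active }g)=o(1). \tag{9}
$$
The marginal likelihood formula follows from Lemmas S4, S5 and S6(a) with $t=\Psi^*-\eta$. It also follows that $\Pi(\mathcal N\mid S_n)\to1$. Moreover, an event $E\subset\mathcal N$ has vanishing posterior probability whenever $\mathcal I_0(E)\le e^{-(c_*\Psi^*+c)N}$ whp for some $c>0$.

Fix $\delta>0$. Lemma S6(a) with $t=\Psi^*+\delta$ gives $K_1$ such that $\{\bar\psi^{K_1}\ge\Psi^*+\delta\}$ has vanishing posterior probability. Apply Lemma S6(b) with this $K_1$, with $\delta_1=\delta$, and with $t=\Psi^*-\eta$, where $(1+c_*)\eta<c_1$. By (9), each $E_g$ has vanishing posterior probability.

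On the rest of $\mathcal N$, outside a fraction $G\delta+o(1)$ of voxels, the truncation at level $K_1$ removes no active row and no nonzero column. Thus $\bar\psi\le\bar\psi^{K_1}+C\delta\le\Psi^*+C'\delta$. Together with (9), this proves the theorem. ∎

**Proof of Lemma 1.** If $0\preceq\Sigma\preceq\Sigma'$ and $\Sigma\ne\Sigma'$, then $\operatorname{tr}\Sigma^\theta<\operatorname{tr}\Sigma'^\theta$. This proves the claim about adding a group. For exchanges, use
$$
\operatorname{tr}\Sigma_S^\theta=\frac{\theta\sin\pi\theta}\pi\int_0^\infty\log\det(\mathbf I+t\Sigma_S)\,t^{-1-\theta}dt
$$
and
$$
\det(\mathbf I+t\Sigma_S)=\Big\{1+t\sum_{g\in S}w_g+\sum_{g\in A\setminus S}\frac{tw_g}{1+tw_g}\Big\}\prod_{g\in A\setminus S}(1+tw_g).
$$
Take $g\in S$ and $g'\in A\setminus S$, and put $x=tw_g$, $y=tw_{g'}$. Up to a positive factor, the determinant is $c+x+y+xy+cy$, where neither that factor nor $c\ge1$ involves $x$ or $y$. Exchanging $g$ for $g'$ changes this expression by $c(x-y)$, which is negative when $w_{g'}>w_g$. ∎

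**A reduction for Theorems 2 and 3.** Consider a deterministic sequence of parameters with $\|\beta-\beta_0\|\to0$ and $\bar\psi\to\Psi^*$. Pass to a subsequence with $\Lambda_n\to\Lambda$ and almost everywhere convergence of $\beta$. The costs are bounded, their lower limit is at least $\psi_v^*(\Lambda)$, and their integrals tend to $\Psi^*$. Hence $\Lambda$ attains $\Psi^*$ and the costs converge in $L^1$. Along a further subsequence, for almost every $v\in O$,
$$
\beta(v^{(n)})\to\beta_0(v),\qquad\psi_v(\Lambda_n,X(v^{(n)}))\to\psi_v^*(\Lambda). \tag{10}
$$
By Theorem 1, a property therefore holds at nearly all voxels if, for almost every $v$, (10) forces it at $v^{(n)}$ for large $n$. We suppress $v^{(n)}$ below.

**Proof of Theorem 2.** Take any subsequence along which $S=\{g\in A(v):\alpha_g=0\}$ is constant. Refine it so that each $\alpha_g$ converges in $\mathbb R^q\cup\{\infty\}$ and $H_{\lambda_g}(\alpha_g)\to H_g$.

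Let $S'\supset S$ be the set of active groups with $\alpha_g\to0$. Their effects have a common limit, so $S'$ is contained in a bloc. Since $q=1$ or $R=0$, we have $H_\lambda(\beta_g)\to\mathbf I$ for active $g$, and $H_g=\mathbf I$ for active $g\notin S'$. The Gram matrix of the active rows therefore tends to
$$
\Sigma_{S'}\otimes\mathbf I_q+\operatorname{diag}\big(w_gH_g^2\,\mathbf 1\{g\in S'\setminus S\}\big),
$$
and $|H_g|=1$ for $g\in S'\setminus S$.

By (10), the trace of the $\theta$-th power of this matrix is $q$ times the winning value of $\operatorname{tr}\Sigma^\theta$. Strict monotonicity forces $S'$ to be a winning bloc and $S=S'$. Finally, $h_\lambda(\mu)=\beta_g\to\beta_{0,g}(v)$ for $g\in S$. ∎

**Proof of Theorem 3.** In an exact representation the active deviations are $\alpha_g=r_g\zeta-y$ with $y\in\mathbb R^q$ arbitrary, whatever the thresholds. With these deviations fixed, raising the thresholds multiplies $J$ on the left and right by contractions. Hence $\psi_v^*(\Lambda)\ge\psi_v^*(R,\dots,R)$, with equality almost everywhere if $\Lambda$ attains $\Psi^*$.

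Fix such a $v$ satisfying (10), with $\Delta>0$ and $\bar r\le R$. Put $w_A=\sum_{g\in A(v)}w_g$ and $\rho=\Delta/R+\bar r^2/R^2$. Let $a_g=|H_{\lambda_g}(\alpha_g)\zeta|$. If $\alpha_g\neq0$ makes an angle $\vartheta_g$ with $\zeta$, then
$$
a_g^2=\cos^2\vartheta_g+\Big(\frac{|\alpha_g|}{|\alpha_g|+\lambda_g}\Big)^2\sin^2\vartheta_g. \tag{11}
$$
In an exact representation, the components along $\zeta$ of the active block rows have Gram matrix
$$
\Sigma(a)=(\sqrt{w_gw_{g'}})_{g,g'}+\operatorname{diag}(w_ga_g^2).
$$

*Upper bound on the optimal cost.* Set all thresholds to $R$ and take $y=\bar r\zeta+\sqrt{R\Delta}\,\zeta'$, with $\zeta'$ a unit vector orthogonal to $\zeta$. Then (11) gives $a_g^2\le3\Delta/R$. The row components orthogonal to $\zeta$ have norm at most $\sqrt2\,\bar r/R$. Rotfel'd's inequality, $\operatorname{tr}(M_1+M_2)^\theta\le\operatorname{tr}M_1^\theta+\operatorname{tr}M_2^\theta$ for positive semidefinite matrices, yields
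$$
\psi_v^*(\Lambda)\le w_A^\theta+C\rho^\theta .
$$

*Lower bound along the sequence.* Since $H_\lambda(\beta_g)\zeta\to\zeta$ for active $g$, the cost is at least $\operatorname{tr}\Sigma(a)^\theta-o(1)$. The largest eigenvalue of $\Sigma(a)$ is at least $w_A$. Its principal submatrix on two groups $g,g'$ has determinant at least $w_gw_{g'}a_g^2$ and trace at most 2. By interlacing, the second eigenvalue is at least $c\max_ga_g^2$. Comparing the two bounds gives, for large $n$,
$$
\max_{g\in A(v)}a_g^2\le C_1\rho . \tag{12}
$$
Choose the constant in the theorem so that either hypothesis implies $\bar r\le R$ and $C_1\rho\le1/4$.

(a) For active groups, $\alpha_g-\alpha_{g'}\to(r_g-r_{g'})\zeta$. Suppose that $\alpha_{g'}=0$ along a subsequence, and choose an active $g$ with $r_g\neq r_{g'}$. Then $a_g\to1$, contradicting (12). Moreover, $\beta_g=\beta_{g'}\ne0$ implies $\alpha_g=\alpha_{g'}$. Equality of two nonzero deviations at some voxel has prior probability zero, and hence posterior probability zero.

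(b) Now $\rho\le2\Delta/R$. By (11), both $|\cos\vartheta_g|$ and $|\alpha_g|/(|\alpha_g|+\lambda_g)$ are at most $a_g\le1/2$. Thus $|\alpha_g|\le2R_na_g\lesssim\sqrt{R\Delta}$ for every active $g$. For two active groups with $r_g-r_{g'}=\Delta$,
$$
\Delta-o(1)\le|\alpha_g^T\zeta|+|\alpha_{g'}^T\zeta|\le(|\alpha_g|+|\alpha_{g'}|)\sqrt{2C_1\Delta/R}.
$$
So one of these deviations has norm at least a constant times $\sqrt{R\Delta}$. Since $\mu+\alpha_g$ converges to a point of $\mathbb R\zeta$,
$$
\operatorname{dist}(\mu,\mathbb R\zeta)=|\alpha_g|\sin\vartheta_g+o(1),\qquad\sin^2\vartheta_g\ge3/4 .
$$
This gives both bounds. Continuity of $r_g$ and $\zeta$ lets us replace $v$ by $v^{(n)}$ after enlarging $C$. ∎

**Proof of Theorem 4.** Let $E$ be the event that, everywhere on $\mathcal B$, all $\alpha_g$ are nonzero and the $\beta_g$ are nonzero and pairwise distinct. The Matérn prior has full support in the continuous functions, so $\Pi(E)>0$. On $E$ no kink is met, so by (T1) the effects belong to $\mathcal C^{\nu_0}$ for every $\nu_0<\nu$, almost surely.

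Let $E^\circ\subset E$ be the set of parameters under which $\Pi(E\mid S_n)\to0$ in probability. It contains every parameter in $E$ for which the conclusion of Theorem 2 holds. Draw the parameter from $\Pi$ and then the data from the model. For every $\delta>0$,
$$
P\{\text{parameter}\in E^\circ,\ \Pi(E\mid S_n)\le\delta\}\le \mathbb E\big[\Pi(E\mid S_n)\mathbf 1\{\Pi(E\mid S_n)\le\delta\}\big]\le\delta .
$$
By dominated convergence the left side tends to $\Pi(E^\circ)$. Hence $\Pi(E^\circ)=0$, and almost every parameter in $E$ provides an example. ∎
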